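\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\hP}{\widehat P}
\newcommand{\hp}{\widehat p}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\ts}{\theta^\star}
\newcommand{\kl}[2]{D_{\rm kl}(#1\,\|\,#2)}
\newcommand{\tv}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\keybox}[1]{\begin{center}\fbox{\parbox{0.88\textwidth}{\itshape #1}}\end{center}}

\begin{document}

\begin{center}
{\LARGE Length Generalization Without Exchangeability:\\[4pt]
An Exact Regret Formula for Every Sequence Model}
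\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A model that learns in context should keep improving as its prompt grows. Ye and Namkoong guarantee this, through a Clarke--Barron bound on the log-loss regret, when the model is exactly and infinitely exchangeable. We remove that assumption. For \emph{every} autoregressive model and almost every environment in a regular $d$-dimensional family, the regret minus $\frac d2\log T$ has a limit. The limit is the Clarke--Barron constant of the model's implicit prior plus an explicit, possibly infinite, penalty for departing from exchangeability. A version of the formula holds for arbitrary nonparametric priors. It implies that each non-exchangeable model loses to an exchangeable one by a fixed margin in almost every environment. For individual and possibly misspecified environments, we extend the Ye--Namkoong bound to models whose sensitivity to document order decays with position, with optimal constants in the two leading corrections. Finally, we show that bounded excess regret makes forward generation agree asymptotically with Bayesian inference, and that no unbounded allowance does.
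\end{abstract}

\section{Introduction}

A sequence model deployed in a new environment must learn about that environment from its prompt. Its regret over $T$ documents measures how well it does so: this is the extra log loss it pays relative to a predictor that knows the environment. Ye and Namkoong~\cite{YN} bound the regret of an infinitely exchangeable model with a $d$-dimensional latent parameter. Beyond the approximation error of its likelihood class, such a model pays at most $\frac d2\log T$ and a constant determined by its prior.

Trained models are not exchangeable, and \cite{YN} leave the resulting error as an open problem. The difficulty is that their analysis starts from De Finetti's representation, which is unavailable once the symmetry is broken.
\keybox{What happens to the length generalization guarantee when the model is not exchangeable?}

Forward generation defines a prior for any model: run the model forever and record the limiting empirical distribution of its output. Without exchangeability, the output need not be i.i.d.\ given this limit. We let $\Delta$ be the divergence of the i.i.d.\ law from this conditional law.
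\keybox{In almost every environment, any sequence model pays in the limit exactly $\Delta$ more than a Bayesian who holds the model's implicit prior.}
Theorems~\ref{thm:main} and~\ref{thm:general} make this precise. They assume no symmetry, smoothness or integrability of the model, and the second assumes no finite-dimensional parameter.

The theorem of~\cite{YN} also applies to individual environments, including those outside the likelihood class. No formula can hold for all models in that generality. Theorem~\ref{thm:robust} treats models whose log probability changes by at most $a_t$ when document $t$ is swapped with a later one. It holds in every environment covered by~\cite{YN} and reduces to their bound when $a_t=0$. Theorem~\ref{thm:inference} then connects regret to uncertainty quantification.

Our results join two lines of work. The first gives precise expansions for Bayes mixtures. It begins with Clarke and Barron~\cite{CB}, and includes singular models~\cite{Wat,NW} and minimax versions~\cite{TB,VF}. The second treats arbitrary predictors but gives lower bounds. Rissanen~\cite{Ris} shows that regret is at least $(\frac d2-o(1))\log T$ in almost every environment; see also~\cite{MF,BH}. Closest to our approach is Dawid's theory of prequential efficiency~\cite{Daw,SD}, which rests on the almost sure convergence of a forecaster's likelihood ratio against a Bayes mixture. We start from that observation. What we add is convergence of the \emph{expected} regret, environment by environment, and the value of its limit. To our knowledge, neither this formula nor Theorem~\ref{thm:robust} has appeared before. Our tools are classical, and we credit them where they are used.

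Several recent papers relax exchangeability. Conditionally identically distributed (c.i.d.) sequences~\cite{BPR} underlie martingale posteriors~\cite{FHW}. Limit theorems under still weaker conditions appear in~\cite{FNPRW,BC}, and~\cite{AMW} recovers a transformer's implicit prior by simulation. These results concern sequences that the model generates, whereas regret concerns sequences that the environment generates. Cannella et al.~\cite{CTHP} prove length generalization bounds for a different task, Poisson empirical Bayes estimation.

\section{Preliminaries}

\subsection{Sequence models and regret}

Documents take values in a Polish space $\Y$, and $\mathcal P$ denotes the probability measures on $\Y$ with the weak topology. Predictions and test environments have densities with respect to a fixed $\sigma$-finite measure. A \emph{sequence model} is any measurable collection of one-step densities $\hp_t(\cdot\mid y_{1:t})$, $t\ge0$. It defines a law $\hP$ on $\Y^\infty$ with joint densities $\hp(y_{1:T})$. In environment $Q$ the documents are i.i.d.\ with density $q$, and the regret is
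\[
R_T(\hP;Q)=\E_Q\log\frac{q(Y_{1:T})}{\hp(Y_{1:T})}.
\]
A prior $w$ over environments defines the exchangeable model $P_w=\int Q^\infty\,w(dQ)$, with joint densities $p_w$ and one-step predictions $p_{w,t}$. Covariates with a known law can be included as part of each document. We write $\tv(P,Q)=\sup_A|P(A)-Q(A)|$.

\subsection{The implicit prior of an arbitrary model}

Let $\vartheta(y_{1:\infty})\in\mathcal P$ be the weak limit of $\frac1n\sum_{t\le n}\delta_{y_t}$, and put $\vartheta=\dagger$ if there is no limit.

\begin{definition}
The \emph{implicit prior} $\hPi$ is the law of $\vartheta$ under $\hP$, restricted to $\mathcal P$. Let $\hP_Q$ be the conditional law of $Y_{1:\infty}$ under $\hP$ given $\vartheta=Q$. The \emph{penalty} is
\[
\Delta(Q)=\kl{Q^\infty}{\hP_Q}\in[0,\infty].
\]
\end{definition}

The penalty is defined for $\hPi$-almost every $Q$, and $\hPi$ may have mass less than one. By De Finetti's theorem, $\hP$ is exchangeable if and only if $\hPi$ has mass one and $\Delta=0$ holds $\hPi$-almost everywhere.

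\subsection{Regular families and the exchangeable bound}

Let $\Theta\subset\mathbb R^d$ be open, and let $\{P_\theta\}_{\theta\in\Theta}$ be distinct distributions with jointly measurable densities $p_\theta=e^{\ell_\theta}$. The restriction of $\hPi$ to this family is a measure on $\Theta$. We write $\hpi$ for the Lebesgue density of its absolutely continuous part.

\begin{definition}
The pair $(Q,\ts)$ is \emph{regular} if the following hold.
\begin{enumerate}
\item The point $\ts$ minimizes $\kl{Q}{P_\theta}$ over $\Theta$, and the minimum is finite.
\item On some ball $O$ around $\ts$, the map $\theta\mapsto\ell_\theta(y)$ is twice continuously differentiable for $Q$-almost every $y$. Both $|\nabla\ell_{\ts}|$ and $\sup_{\theta\in O}\|\nabla^2\ell_\theta\|$ are in $L^2(Q)$.
\item The matrix $V=-\E_Q\nabla^2\ell_{\ts}$ is positive definite.
\end{enumerate}
\end{definition}

For a regular pair, put $J=\E_Q[\nabla\ell_{\ts}\nabla\ell_{\ts}^\top]$ and
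\[
B_T(Q)=T\,\kl{Q}{P_{\ts}}+\frac d2\log\frac{T}{2\pi}+\frac12\log\det V-\frac12\tr(V^{-1}J).
\]
The length generalization theorem of~\cite[Section 4.1]{YN} takes a regular pair with $J$ invertible, and an exchangeable model whose prior density $\hpi$ is continuous and positive near $\ts$. In cumulative form, the bound is
\begin{equation}\label{eq:yn}
R_T(\hP;Q)\le B_T(Q)+\log\frac1{\hpi(\ts)}+o(1).
\end{equation}
Their statement is displayed after division by $T$. We compare with the stronger form~\eqref{eq:yn}, at which their argument aims. Our proofs do not rely on it.

\section{Length generalization}

\subsection{Every model obeys an exact regret formula}

\begin{theorem}\label{thm:main}
Let $\hP$ be any sequence model. For Lebesgue-almost every $\theta$ such that $(P_\theta,\theta)$ is regular,
\[
\lim_{T\to\infty}\Big\{R_T(\hP;P_\theta)-B_T(P_\theta)\Big\}
=\log\frac1{\hpi(\theta)}+\Delta(P_\theta),
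\]
where the right side is $+\infty$ if $\hpi(\theta)=0$.
\end{theorem}

See Appendix~\ref{app:main} for the proof. The theorem replaces the $o(\log T)$ slack in Rissanen's lower bound by an exact limit. It also gives a converse to~\eqref{eq:yn}. Suppose the family is regular almost everywhere and $\int\hpi=1$. Then~\eqref{eq:yn} holds at almost every $P_\theta$ \emph{if and only if} the model is exchangeable.

Theorem~\ref{thm:main} follows from a result that needs no parametric structure. Fix any prior $w$ over environments, and define the excess regret
\[
X_T(Q)=\E_Q\log\frac{p_w(Y_{1:T})}{\hp(Y_{1:T})}.
\]
For $w$-almost every $Q$, this is well defined in $(-\infty,\infty]$ and $R_T(\hP;Q)=R_T(P_w;Q)+X_T(Q)$. Let $\rho$ be the density with respect to $w$ of the absolutely continuous part of $\hPi$.

\begin{theorem}\label{thm:general}
For every sequence model, every prior $w$, and $w$-almost every $Q$,
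\[
\lim_{T\to\infty}X_T(Q)=c(Q):=\log\frac1{\rho(Q)}+\Delta(Q),
\]
where $c(Q)=+\infty$ if $\rho(Q)=0$.
\end{theorem}

We give the proof in Appendix~\ref{app:general}. The function $c$ need not be integrable: a model may be good in some environments and arbitrarily bad in others nearby. One consequence is that non-exchangeable models can always be improved.

\begin{corollary}\label{cor:dominate}
Let $Z=\int e^{-c}\,dw$. Then $Z\le1$, with equality if and only if $\hP$ is exchangeable and $\hPi\ll w$. For every $\lambda\in(1,1/Z)$, there is a prior $w'$ such that
\[
\lim_{T\to\infty}\E_Q\log\frac{p_{w'}(Y_{1:T})}{\hp(Y_{1:T})}\ge\log\lambda
\quad\text{for $w$-almost every $Q$.}
\]
\end{corollary}

\begin{proof}
The first claim follows from $Z=\int\rho e^{-\Delta}dw$ and $\Delta\ge0$. For the second, let $w'$ have density $\lambda e^{-c}+1-\lambda Z>0$ with respect to $w$. Applying Theorem~\ref{thm:general} to both $\hP$ and $P_{w'}$ shows that the limit is $c+\log(\lambda e^{-c}+1-\lambda Z)\ge\log\lambda$.
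\end{proof}

When $c(Q)=\infty$, we can also determine how fast the excess regret grows. Let
\[
D_T(Q)=\sum_{t<T}\E_Q\,\kl{p_{w,t}}{\hp_t}
\]
be the model's cumulative divergence from the Bayesian predictions.

\begin{proposition}\label{prop:rate}
\textup{(i)} For every model and $\delta\in(0,1)$, we have $w\{Q:\inf_TX_T(Q)<-\log(e/\delta)\}\le\delta$.

\textup{(ii)} Suppose $p_{w,t}\le\Lambda\hp_t$ for a constant $\Lambda$ and all histories. Then for $w$-almost every $Q$,
\[
X_T(Q)=D_T(Q)+O\Big(1+\sqrt{D_T(Q)\log\log(3+D_T(Q))}\Big).
\]
\end{proposition}

See Appendix~\ref{app:rate}. Part (i) is a version of the strong converse of Merhav and Feder~\cite{MF} that holds at all lengths simultaneously. Part (ii) applies to every model with a finite output alphabet and bounded logits.

\begin{remark}[Misspecified topic mixtures]
Let $f_0,\dots,f_d$ be linearly independent positive densities, and let $p_\theta=\sum_j\theta_jf_j$ with $\theta$ in the open simplex. Suppose every prediction $\hp_t$ is a mixture of the $f_j$. Let $q>0$ have finite divergence from the family and an interior projection $\ts$. The first-order conditions say that $r=q/p_{\ts}$ satisfies $\int rf_j=1$ for all $j$. Hence the $q_\theta=rp_\theta$ form a regular family through $q$, and the $r\hp_t$ define a sequence model $\widetilde P$ with
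\[
R_T(\hP;Q_\theta)=T\,\kl{Q_\theta}{P_\theta}+R_T(\widetilde P;Q_\theta).
\]
Applied to $\widetilde P$, Theorem~\ref{thm:main} gives the exact limit of $R_T(\hP;Q_\theta)-B_T(Q_\theta)$ for almost every $\theta$.
\end{remark}

\subsection{Approximate exchangeability gives robustness in every environment}

We now return to general misspecification, under a condition stated in terms of the model's output probabilities.

\begin{definition}
Let $a_t\ge0$ and $a_t\to0$. The model is \emph{$a$-exchangeable} if
\[
\hp(y_{1:T})\le e^{a_i}\,\hp(y_{1:T}^{(ij)})\qquad\text{for all }i<j\le T\text{ and all }y_{1:T},
\]
where $y^{(ij)}_{1:T}$ is the sequence with documents $i$ and $j$ swapped.
\end{definition}

Suppose, for example, that each prediction ignores the order of its context, which is the aim of the architecture in~\cite{YN}. Swapping documents $s$ and $s+1$ then changes only two factors of $\hp$. If the logarithm of their product changes by at most $\kappa_s$, with $\sum_s\kappa_s<\infty$, we may take $a_t=2\sum_{s\ge t}\kappa_s$. This is because $(i\,j)$ is a product of adjacent swaps between positions $i$ and $j$, each used at most twice.

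The following lemma replaces De Finetti's theorem. We prove it in Appendix~\ref{app:rep}.

\begin{lemma}\label{lem:rep}
If $\hP$ is $a$-exchangeable, then $\hPi$ has mass one. Moreover, there are jointly measurable functions $r_t(y\mid y_{1:t-1},P)>0$ with
\[
\int r_t\,dP=1,\qquad\sup_y\log r_t-\inf_y\log r_t\le a_t,
\]
such that $\hP_P(dy_{1:T})=\prod_{t\le T}r_t(y_t\mid y_{1:t-1},P)\,P(dy_t)$ for $\hPi$-almost every $P$ and all $T$.
\end{lemma}

\begin{theorem}\label{thm:robust}
Let $\hP$ be $a$-exchangeable, let $(Q,\ts)$ be regular, and let $\hpi$ be continuous and positive at $\ts$. Put $\varepsilon=\tv(Q,P_{\ts})$ and $A_T=\sum_{t\le T}a_t^2$. Then
\[
R_T(\hP;Q)\le B_T(Q)+\log\frac1{\hpi(\ts)}+\varepsilon\sum_{t\le T}a_t+\frac{A_T}8+C\sqrt{A_T}+o(1).
\]
The constant $C$ depends only on $Q$ and the family. The $o(1)$ term depends only on these and on $\hpi$.
\end{theorem}

See Appendix~\ref{app:robust} for the proof. Taking $a=0$ gives~\eqref{eq:yn}, without invertibility of $J$. When $Q$ belongs to the family, the coefficient $d/2$ of $\log T$ survives if $a_t=o(t^{-1/2})$. Outside the family, it survives if $a_t=o(1/t)$. The next result shows that both thresholds, and both constants $\varepsilon$ and $1/8$, are optimal.

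\begin{proposition}\label{prop:sharp}
For every $a_t\downarrow0$ and $\varepsilon\in[0,\frac12]$, there is an instance of Theorem~\ref{thm:robust} with
\[
R_T(\hP;Q)=B_T(Q)+\log\frac1{\hpi(\ts)}+\varepsilon\sum_{t\le T}a_t+\sum_{t\le T}\log\cosh\frac{a_t}2+o(1).
\]
Here $\log\cosh(a/2)=a^2/8+O(a^4)$.
\end{proposition}

\begin{proof}
A document is a pair $(U,W)\in\mathbb R\times\{\pm1\}$, and $P_\theta=N(\theta,1)\otimes\mathrm{Unif}\{\pm1\}$. The model generates the $U_t$ from the Bayes mixture with prior $N(0,1)$. Independently, it draws independent signs $W_t$ equal to $s$ with probability $e^{-a_ts/2}/(2\cosh(a_t/2))$. Its implicit prior is $N(0,1)$, and swapping documents $i<j$ changes $\log\hp$ by at most $a_i-a_j\le a_i$.

Under $Q$, let $U\sim N(\ts,1)$ and, independently, let $W=1$ with probability $\frac12+\varepsilon$. The regret from the first coordinate is
\[
\frac12\log(1+T)+\frac{T((\ts)^2-1)}{2(1+T)}=\frac12\log\frac T{2\pi}-\frac12+\log\frac1{\hpi(\ts)}+o(1).
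\]
The regret from the second is $T\,\kl{Q}{P_{\ts}}+\sum_{t\le T}(\varepsilon a_t+\log\cosh(a_t/2))$.
\end{proof}

The same construction shows why Theorem~\ref{thm:main} cannot cover all misspecified environments. Replace $a_t$ by $\pm1/t$, with signs chosen so that the partial sums are unbounded in both directions. Then $\Delta$ is finite, yet for $\varepsilon>0$ the sequence $R_T-B_T$ is unbounded in both directions.

\subsection{Case study: two Gaussian predictors}

\paragraph{A plug-in predictor has a finite penalty.}
Let $P_\theta=N(\theta,1)$ and $\hp_t=N(m_t,1)$, where $m_t=\frac1{t+1}\sum_{s\le t}Y_s$. This is the one-layer transformer of~\cite{YN} with constant covariate and unit weight, except that we hold its predictive variance at one. Under the model, the increments $m_t-m_{t-1}$ are independent $N(0,(t+1)^{-2})$ variables. So the implicit prior is $N(0,v)$, with $v=\pi^2/6-1$. Writing $\gamma$ for Euler's constant,
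\[
R_T(\hP;P_\theta)=\frac12\sum_{t<T}\frac{t+\theta^2}{(t+1)^2}=\frac12\big(\log T+\gamma+(1+v)(\theta^2-1)\big)+o(1).
\]
Theorem~\ref{thm:main} now gives, for almost every $\theta$,
\[
\Delta(P_\theta)=\frac{\gamma-v-\log v}2+\frac{\theta^2}2\Big(1+v-\frac1v\Big)\approx0.185+0.047\,\theta^2.
\]
In line with Corollary~\ref{cor:dominate}, the Bayes mixture with prior $N(0,6/\pi^2)$ is better in the limit by $\frac12(\gamma-v+\log(1+v))\approx0.215$ nats at every $\theta$.

\paragraph{Permutation invariance and the c.i.d.\ property do not suffice.}
These are the two properties that the inductive biases of~\cite{YN} promote. Let $P_\theta=N(\theta u,I_2)$ with $u=(1,b)$ and $b\ne0$. Consider a ``cut'' model~\cite{Plu}, which updates the prior $N(0,1)$ using only the first coordinate of each document. It predicts
\[
\hp_t=N\Big(m_tu,\ I_2+\frac{uu^\top}{t+1}\Big),\qquad m_t=\frac1{t+1}\sum_{s\le t}Y_{s,1}.
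\]
These predictions ignore the order of the context. Under $\hP$, the next first coordinate follows its Bayes predictive law given the whole past. So the posterior, and hence $\hp_t$, is a martingale, and the model is c.i.d. Its implicit prior is $N(0,1)$. With $s_t=|u|^2/(t+1)$, the regret at step $t$ is
\[
\frac12\Big[\log(1+s_t)+\frac{1+|u|^2\,\E(m_t-\theta)^2}{1+s_t}-1\Big]=\frac{1+b^2}{2t}+O(t^{-2}).
\]
Thus $R_T=\frac{1+b^2}2\log T+O(1)$ although $d=1$, and $\Delta=\infty$ almost everywhere.

\section{Bounded excess regret yields Bayesian inference}

Ye and Namkoong propose to quantify uncertainty by generating many continuations of a prompt. We identify how small the prediction loss must be to justify this for an arbitrary model.

\begin{theorem}\label{thm:inference}
Fix a prior $w$.

\textup{(i)} For every model and $w$-almost every $Q$ with $\liminf_TX_T(Q)<\infty$,
\[
\tv\big(\hP(\cdot\mid Y_{1:T}),\,P_w(\cdot\mid Y_{1:T})\big)\to0\qquad Q^\infty\text{-almost surely},
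\]
where the conditional laws are those of the entire infinite sequence.

\textup{(ii)} Let $0=b_0\le b_1\le\cdots$ tend to infinity, and fix an environment $Q_0$. There is a model with $X_T(Q)\le b_T$ for all $T$ and $w$-almost every $Q$, whose continuations of almost every prompt have $\vartheta=Q_0$ almost surely.
\end{theorem}

The proof, in Appendix~\ref{app:inference}, combines Theorem~\ref{thm:general} with the merging argument of Blackwell and Dubins~\cite{BD}. By (i), the simulated law of $\vartheta$ inherits any Bernstein--von Mises theorem that the posterior under $w$ satisfies. By (ii), even regret $\frac d2\log T+O(\log\log T)$ is compatible with inference that ignores the prompt.

\section{Discussion}

The regret of an arbitrary sequence model splits into the complexity of the family, the weight of the implicit prior, and the penalty $\Delta$. Exchangeability removes the last term, and Corollary~\ref{cor:dominate} shows that nothing is gained, almost everywhere and in the limit, by giving it up.

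Our results have three limitations. The null set in Theorem~\ref{thm:main} cannot be removed, since a Bayes mixture with an atom at $\theta$ has bounded regret there. Theorem~\ref{thm:robust} measures order sensitivity in the worst case, and an average-case condition would be easier to check on a trained network. Finally, $\hPi$ and $\Delta$ depend on the model's behavior at all lengths, so the loss at one pre-training length cannot certify them.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $\F_T=\sigma(Y_{1:T})$ and $\log^-x=\max(-\log x,0)$. We use four standard facts; see~\cite[Chapter V]{DM} for the first three.
\begin{enumerate}
\item[(F1)] For sequence models $P$ and $P'$, the ratio $p'(Y_{1:T})/p(Y_{1:T})$ is a nonnegative $P$-supermartingale started at one. It converges $P$-almost surely to the density of the absolutely continuous part of $P'$ with respect to $P$.
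\item[(F2)] (Ville) If $M$ is the supremum of the logarithm of a nonnegative supermartingale started at one, then $P(M>x)\le e^{-x}$. In particular, $\E M\le1$.
\item[(F3)] (Doob) If one finite kernel into a Polish space is absolutely continuous with respect to another, the density has a jointly measurable version.
\item[(F4)] We have $Q^\infty(\vartheta=Q)=1$. Hence $Q^\infty$ is the conditional law of $P_w$ given $\vartheta=Q$.
\end{enumerate}

Put $L_T=\hp(Y_{1:T})/p_w(Y_{1:T})$. Let $L_\infty$ be its limit from (F1), so that $\hP\ge L_\infty P_w$ as measures, and let $M=\sup_{T\ge0}\log L_T$. By (F1), (F2) and Fubini's theorem, for $w$-almost every $Q$ we have
\begin{equation}\label{eq:upper-env}
L_T\to L_\infty\quad Q^\infty\text{-almost surely},\qquad\E_QM<\infty.
\end{equation}
In particular, $X_T(Q)=\E_Q[-\log L_T]$ is well defined.

\paragraph{Identifying the limit.}
Apply (F3) to $Q^\infty\ll Q^\infty+\hP_Q$. This gives jointly measurable functions $f_Q$ and sets $N_Q$ such that $Q^\infty(N_Q)=0$ and
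\[
\hP_Q=f_Q\,Q^\infty+\hP_Q(\cdot\cap N_Q).
\]
Write $\hPi=\rho w+\hPi_s$ with $\hPi_s$ singular to $w$. Integrating over $Q$ and using (F4) shows that $\hP$ is the sum of $\rho(\vartheta)f_\vartheta\,P_w$ and three other measures. These are carried, respectively, by
\[
\{\vartheta=\dagger\},\qquad\{\vartheta\text{ lies in a $w$-null set carrying }\hPi_s\},\qquad\{y:y\in N_{\vartheta(y)}\}.
\]
All three sets are $P_w$-null, so $L_\infty=\rho(\vartheta)f_\vartheta$.

If $f_Q>0$ holds $Q^\infty$-almost surely, then $dQ^\infty/d\hP_Q=1/f_Q$ off $N_Q$, and $\E_Q[-\log f_Q]=\Delta(Q)$. Otherwise both quantities are infinite. Thus
\begin{equation}\label{eq:identify}
\E_Q[-\log L_\infty]=c(Q)\qquad\text{for $w$-almost every }Q.
\end{equation}
If $c(Q)=\infty$, Fatou's lemma applied to $M-\log L_T\ge0$ gives $X_T(Q)\to\infty$.

\paragraph{Restricting to environments with a finite limit.}
The remaining environments are covered, up to a null set, by the sets
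\[
\mathcal A=\{Q:\E_Q\log^-L_\infty\le m\},\qquad m\in\mathbb N.
\]
Fix one with $w(\mathcal A)>0$. Let $P_{\mathcal A}$ be the exchangeable model with prior $w(\cdot\mid\mathcal A)$, with densities $p_{\mathcal A}$ and expectation $\E_{\mathcal A}$. Put $N_T=\E_{\mathcal A}[L_\infty\mid\F_T]$. Restricting the inequality $\hP\ge w(\mathcal A)L_\infty P_{\mathcal A}$ to $\F_T$ gives $\hp\ge w(\mathcal A)N_Tp_{\mathcal A}$. Therefore, $P_{\mathcal A}$-almost surely,
\begin{equation}\label{eq:local}
-\log L_T\le\log\frac1{w(\mathcal A)}+\log\frac{p_w(Y_{1:T})}{p_{\mathcal A}(Y_{1:T})}+\log^-N_T.
\end{equation}
By (F1) and (F2), the middle term has a $P_{\mathcal A}$-integrable supremum over $T$.

\paragraph{Bounding the last term.}
We use a logarithmic maximal inequality, in the spirit of Chung~\cite{Chu} and Barron~\cite{Bar}. For $x>0$, let $\tau$ be the first $T$ with $N_T<e^{-x}$. On $\{\tau=T\}$, Markov's inequality gives $P_{\mathcal A}(L_\infty\ge2e^{-x}\mid\F_T)\le\frac12$. Summing over $T$,
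\[
P_{\mathcal A}(\tau<\infty)\le2P_{\mathcal A}(L_\infty<2e^{-x}).
\]
Integrating over $x>0$ yields $\E_{\mathcal A}\sup_T\log^-N_T\le2(m+\log2)$.

Together with~\eqref{eq:upper-env} and~\eqref{eq:local}, this shows that $\E_Q\sup_T|\log L_T|<\infty$ for $w$-almost every $Q\in\mathcal A$. Dominated convergence and~\eqref{eq:identify} give $X_T(Q)\to c(Q)$. \qed

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Let $M\ge0$ be any variable with $P_w(M>x)\le e^{-x}$. Let $G=\{Q:\E_QM>\log(e/\delta)\}$ and $g=w(G)$. If $g>0$, then by (F4),
\[
g\log(e/\delta)\le\E_{P_w}[M\mathbf 1\{\vartheta\in G\}]\le\int_0^\infty\min(g,e^{-x})\,dx=g\log(e/g).
\]
Hence
\begin{equation}\label{eq:tail}
w\{Q:\E_QM>\log(e/\delta)\}\le\delta.
\end{equation}
Taking $M=\sup_T\log L_T$ proves (i).

For (ii), fix a history and let $\xi=\log(p_{w,t}/\hp_t)(Y)$ with $Y\sim p_{w,t}$. Then $\xi\le\log\Lambda$ and $\E e^{-\xi}\le1$. For $|s|\le\frac12$ and $x\le\log\Lambda$,
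\[
e^{sx}-1-sx\le\tfrac12s^2x^2e^{|x|/2}\le C_\Lambda s^2(x+e^{-x}-1).
\]
So $\log\E e^{s\xi}\le(s+C_\Lambda s^2)\,\E\xi$. It follows that
\[
\exp\Big(-s\log L_T-(s+C_\Lambda s^2)\sum_{t<T}\kl{p_{w,t}}{\hp_t}\Big)
\]
is a $P_w$-supermartingale started at one. Let $M_s$ be the supremum of its logarithm. Taking expectations under $Q$ gives
\[
s(X_T-D_T)\le C_\Lambda s^2D_T+\E_QM_s.
\]
Apply~\eqref{eq:tail} with $s=\pm2^{-j}$ and $\delta=j^{-2}$. By the Borel--Cantelli lemma, for almost every $Q$ there is a finite $C_Q$ such that
\[
|X_T-D_T|\le C_\Lambda2^{-j}D_T+2^j(2\log j+C_Q)\qquad\text{for all }T\text{ and }j\ge1.
\]
Take $j=1$ if $D_T\le100$. Otherwise take $2^j$ within a factor of two of $(D_T/\log\log D_T)^{1/2}$. \qed

\section{Proof of Lemma~\ref{lem:rep}}\label{app:rep}

Work under $\hP$, and let $\mu_n=\frac1n\sum_{t\le n}\delta_{Y_t}$. The law of every $Y_j$ is at most $e^{a_1}$ times the law of $Y_1$. So the mean measures of the $\mu_n$ are tight, and hence so are the laws of $(Y_{1:\infty},\mu_n)$. Let $(Y_{1:\infty},\nu)$ be a limit in distribution along a subsequence. Its first component has law $\hP$.

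\paragraph{Swapping with a distant document.}
Fix $t$ and a bounded continuous function $F\ge0$. For $t<j\le n$, swapping documents $t$ and $j$ leaves $Y_{1:t-1}$ and $\mu_n$ unchanged. Therefore
\[
\E F(Y_{1:t-1},\mu_n,Y_t,Y_j)\le e^{a_t}\,\E F(Y_{1:t-1},\mu_n,Y_j,Y_t).
\]
Sum over $j$ and divide by $n$. Up to an error $O(t/n)$, this replaces $Y_j$ by an integral against $\mu_n$. The resulting functions of $(Y_{1:t},\mu_n)$ are bounded and continuous, so in the limit
\[
\E\int F(Y_{1:t-1},\nu,Y_t,z)\,\nu(dz)\le e^{a_t}\,\E\int F(Y_{1:t-1},\nu,z,Y_t)\,\nu(dz).
\]
Since $F$ is arbitrary, this is an inequality between measures. Let $k_t$ be the conditional law of $Y_t$ given $(Y_{1:t-1},\nu)$. Disintegrating gives
\[
k_t\otimes\nu\le e^{a_t}\,\nu\otimes k_t\qquad\text{almost surely}.
\]
Taking first marginals shows that $k_t=r_t\nu$ for a density $r_t$, which is jointly measurable by (F3). The display then says that $r_t(y)\le e^{a_t}r_t(z)$ for $\nu\otimes\nu$-almost every $(y,z)$. Clip $r_t$ between its essential infimum and supremum, and set $r_t=1$ on the null set of exceptional conditioning values. The required bounds now hold everywhere.

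\paragraph{Identifying $\nu$.}
For bounded measurable $f$, we have $|k_t(f)-\nu(f)|\le(e^{a_t}-1)\|f\|_\infty\to0$. The variables $f(Y_t)-k_t(f)$ are bounded martingale differences, so their averages tend to zero almost surely. Thus $\mu_n(f)\to\nu(f)$. Using a countable convergence-determining class of bounded continuous $f$, we conclude that $\nu=\vartheta(Y_{1:\infty})$ almost surely. Hence $\hPi$ has mass one, and multiplying the kernels $k_t$ gives the formula for $\hP_P$. \qed

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

Put $U_T(\theta)=\sum_{t\le T}\log r_t(Y_t\mid Y_{1:t-1},P_\theta)$, so that $|U_T|\le\sum_{t\le T}a_t$. By Lemma~\ref{lem:rep}, almost everywhere and hence $Q^T$-almost surely,
\[
\hp(Y_{1:T})\ge\int\hpi(\theta)\,p_\theta(Y_{1:T})\,e^{U_T(\theta)}\,d\theta.
\]

\paragraph{Choosing an approximate posterior.}
As in~\cite{CB,YN}, we use a truncated Gaussian centered at a one-step estimator. The score has mean zero because $\ts$ is an interior minimizer. Define
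\[
S=\frac1{\sqrt T}\sum_{t\le T}\nabla\ell_{\ts}(Y_t),\qquad
\eta_T=\sup_{|\theta-\ts|\le2T^{-1/4}}\Big\|V+\frac1T\sum_{t\le T}\nabla^2\ell_\theta(Y_t)\Big\|.
\]
The law of large numbers in $L^1$ and dominated convergence give $\E\eta_T\to0$. Choose $k_T\to\infty$ with $k_T\le T^{1/4}$ and $k_T^2\,\E\eta_T\to0$. Let $G$ be independent of the data, with law $N(0,V^{-1})$ conditioned on $|G|\le k_T$. Set
\[
H=V^{-1}S\,\mathbf 1\{|V^{-1}S|\le k_T\}+G,\qquad\bar\theta=\ts+H/\sqrt T.
\]
Then $|H|\le2k_T$, and $\E|H|^2$ is bounded. Write $h$ for differential entropy. Given the data, $\bar\theta$ has entropy $h(G)-\frac d2\log T$. Jensen's inequality with respect to its conditional law gives
\begin{equation}\label{eq:var}
\E\log\frac{\hp(Y_{1:T})}{p_{\ts}(Y_{1:T})}\ge\E\log\hpi(\bar\theta)+h(G)-\frac d2\log T
+\E\log\frac{p_{\bar\theta}(Y_{1:T})}{p_{\ts}(Y_{1:T})}+\E U_T(\bar\theta).
\end{equation}

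\paragraph{Evaluating the exchangeable terms.}
By continuity, $\E\log\hpi(\bar\theta)\to\log\hpi(\ts)$. Also, $h(G)\to\frac d2\log(2\pi e)-\frac12\log\det V$. Taylor's theorem gives
\[
\log\frac{p_{\bar\theta}(Y_{1:T})}{p_{\ts}(Y_{1:T})}\ge H^\top S-\frac12H^\top VH-2k_T^2\eta_T.
\]
Since $G$ is centered and independent of $S$, the right side has mean
\[
\frac12\E\big[S^\top V^{-1}S\,\mathbf 1\{|V^{-1}S|\le k_T\}\big]-\frac12\E[G^\top VG]-o(1)
=\frac12\tr(V^{-1}J)-\frac d2+o(1).
\]
Here we used that $|S|^2$ is uniformly integrable, which follows from the central limit theorem and $\E SS^\top=J$. Substituting into~\eqref{eq:var},
\begin{equation}\label{eq:reduced}
R_T(\hP;Q)\le B_T(Q)+\log\frac1{\hpi(\ts)}-\E U_T(\bar\theta)+o(1),
\end{equation}
and the $o(1)$ term does not involve $a$.

\paragraph{Bounding the predictable part of $U_T$.}
For fixed $\theta$, let $m_t(\theta)=-\int\log r_t(y\mid Y_{1:t-1},P_\theta)\,Q(dy)$. Hoeffding's lemma gives
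\[
0=\log\int r_t\,dP_\theta\le\int\log r_t\,dP_\theta+\frac{a_t^2}8.
\]
Replacing $P_\theta$ by $Q$ changes the last integral by at most $a_t\tv(Q,P_\theta)$. We have $\tv(Q,P_\theta)=\E_Q(1-e^{\ell_\theta-\log q})_+$, and $x\mapsto(1-e^x)_+$ is $1$-Lipschitz. So for $\theta$ near $\ts$,
\[
\tv(Q,P_\theta)\le\varepsilon+\E_Q|\ell_\theta-\ell_{\ts}|\le\varepsilon+C|\theta-\ts|.
\]
Thus $m_t(\theta)\le a_t(\varepsilon+C|\theta-\ts|)+a_t^2/8$ for every history, and we may substitute $\theta=\bar\theta$. Since $\E|\bar\theta-\ts|\le C/\sqrt T$ and $\sum_{t\le T}a_t\le\sqrt{TA_T}$,
\begin{equation}\label{eq:drift}
\E\sum_{t\le T}m_t(\bar\theta)\le\varepsilon\sum_{t\le T}a_t+\frac{A_T}8+C\sqrt{A_T}.
\end{equation}

\paragraph{Bounding the martingale part of $U_T$.}
Let $W(\theta)=-U_T(\theta)-\sum_{t\le T}m_t(\theta)$. For fixed $\theta$, this is a sum of martingale differences under $Q^T$, and the $t$-th has conditional range at most $a_t$. Hence $\E e^{\lambda W(\theta)}\le e^{\lambda^2A_T/8}$.

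To handle the dependence of $\bar\theta$ on the data, we use the mutual information argument of~\cite{RZ,XR}. For large $T$,
\[
I:=I(\bar\theta;Y_{1:T})=h(H)-h(G)\le\frac d2\log\frac{2\pi e\,\E|H|^2}{d}-h(G)\le C.
\]
Apply the Donsker--Varadhan inequality to the joint law of $(\bar\theta,Y_{1:T})$ and the product of its marginals. This gives $\lambda\,\E W(\bar\theta)\le I+\lambda^2A_T/8$ for every $\lambda>0$, and so $\E W(\bar\theta)\le\sqrt{IA_T/2}$. Adding this to~\eqref{eq:drift} bounds $-\E U_T(\bar\theta)$, and~\eqref{eq:reduced} gives the theorem. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For each open ball $O\subset\Theta$ with rational center and radius, let $w_O$ be the uniform prior on $O$. The density $\rho$ for this prior is $|O|\hpi$. There are countably many such balls. So by Theorem~\ref{thm:general}, there is a single Lebesgue null set outside of which
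\begin{equation}\label{eq:ball}
X_T^O(P_\theta)+\log|O|\to\log\frac1{\hpi(\theta)}+\Delta(P_\theta)\qquad\text{for every such }O\ni\theta,
\end{equation}
where $X_T^O$ is the excess regret over $P_{w_O}$. Fix a regular $\theta$ outside this set, and put
\[
e_T(O)=R_T(P_{w_O};P_\theta)-B_T(P_\theta)-\log|O|.
\]
Then $R_T(\hP;P_\theta)-B_T(P_\theta)$ equals $e_T(O)$ plus the left side of~\eqref{eq:ball}. Theorem~\ref{thm:robust} with $a=0$ gives $\limsup_Te_T(O)\le0$. It therefore suffices to show that $\liminf_Te_T(O)$ can be made arbitrarily close to zero by taking $O$ small.

\paragraph{A lower bound for small balls.}
Fix $\eta\in(0,1)$, and let $\mathcal G_T$ be the event that
\[
-\frac1T\sum_{t\le T}\nabla^2\ell_{\theta'}(Y_t)\succeq(1-\eta)V\qquad\text{for all }\theta'\in O.
\]
By dominated convergence, the variable $\sup_{\theta'\in O}\|\nabla^2\ell_{\theta'}-\nabla^2\ell_\theta\|$ has mean below $\eta\lambda_{\min}(V)/2$ when $O$ is small. This variable and $\nabla^2\ell_\theta$ are square integrable. Chebyshev's inequality for their sample means gives $g_T:=P_\theta^T(\mathcal G_T^c)=O(1/T)$.

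Let $S$ be the normalized score at $\theta$. On $\mathcal G_T$, Taylor's theorem and a Gaussian integral give
\[
\log\frac{p_{w_O}(Y_{1:T})}{p_\theta(Y_{1:T})}\le-\beta_T+\frac{S^\top V^{-1}S}{2(1-\eta)},
\qquad\beta_T=\log|O|+\frac d2\log\frac{(1-\eta)T}{2\pi}+\frac12\log\det V.
\]
The likelihood ratio has mean at most one. By Jensen's inequality, the expectation of its logarithm over $\mathcal G_T^c$ is at most $g_T\log(1/g_T)$. Hence
\[
R_T(P_{w_O};P_\theta)\ge(1-g_T)\beta_T-\frac{\tr(V^{-1}J)}{2(1-\eta)}-g_T\log\frac1{g_T}.
\]
Since $g_T\log T\to0$,
\[
\liminf_{T\to\infty}e_T(O)\ge\frac d2\log(1-\eta)-\frac{\eta\tr(V^{-1}J)}{2(1-\eta)}.
\]
Letting $\eta\downarrow0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:inference}}\label{app:inference}

For (i), Theorem~\ref{thm:general} and~\eqref{eq:identify} show that $L_\infty>0$ holds $Q^\infty$-almost surely, for almost every $Q$ with $\liminf_TX_T(Q)<\infty$. A nonnegative supermartingale stays at zero once it reaches zero, so $L_T>0$ for all $T$ on this event. Conditioning the inequality $\hP\ge L_\infty P_w$ on $\F_T$ gives, $P_w$-almost surely on $\{L_T>0\}$,
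\[
\hP(A\mid\F_T)\ge\frac{\E_{P_w}[L_\infty\mathbf 1_A\mid\F_T]}{L_T}.
\]
With regular conditional laws, this holds simultaneously for all events $A$, because the $\sigma$-field is countably generated.

Let $\zeta_T=(1-L_\infty/L_T)_+$, with $\zeta_T=1$ if $L_T=0$. The display bounds the total variation distance by $\E_{P_w}[\zeta_T\mid\F_T]$. The $\zeta_T$ lie in $[0,1]$ and converge almost surely to $\mathbf 1\{L_\infty=0\}$. By~\cite[Theorem 2]{BD}, if uniformly bounded variables $\zeta_T$ converge almost surely to $\zeta$, then $\E[\zeta_T\mid\F_T]\to\E[\zeta\mid\F_\infty]$ almost surely. So the distance tends to zero $P_w$-almost surely on $\{L_\infty>0\}$, and Fubini's theorem gives (i).

For (ii), draw an integer $\tau\ge0$ with $P(\tau\ge T)=e^{-b_T}$; it is finite almost surely. Generate the first $\tau$ documents from $P_w$ and the rest i.i.d.\ from $Q_0$. Then $\hp(y_{1:T})\ge e^{-b_T}p_w(y_{1:T})$, so $X_T(Q)\le b_T$. Under this model $\vartheta=Q_0$ almost surely, and hence also conditionally on almost every prompt. \qed

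\end{document}
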